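\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calV}{{\mathcal V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cl}{cl}

\title{Four gridpoints per electron:\\ Exact solution of homogeneous Coulomb optimal transport on the periodic cubic grid,\\ and Wigner crystallization in a deep periodic potential}
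\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the discretized multi-marginal optimal transport (MMOT) problem for the three-dimensional homogeneous electron gas with $N$ electrons on a periodic cubic grid of $\ell=4N$ points. The unique symmetric optimal plan is the superposition of four body-centred cubic (BCC) crystals. This holds for the Coulomb cost and for every nonconstant completely monotone function of the squared distance. For the Coulomb cost in a box with open boundary, the same plan is optimal up to $O(N^{2/3})$.

We then pass from the grid to the many-electron Schr\"odinger operator in the continuum, with spin, unscreened Coulomb repulsion, and a sufficiently deep $\Z^3$-periodic potential with four wells per electron. For small $\hbar$, all ground states, and the Gibbs states at temperatures $T\le\hbar^2$, have BCC long-range order, uniformly in $N$. The proof combines (i) an optimality certificate obtained from the Jacobi triple product, (ii) a screening construction which removes domain walls, and (iii) a randomized localization which makes this construction applicable to fermions. Wigner's conjecture without a grid or an external potential is not settled here.
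\end{abstract}

\section{Introduction}

In the strongly correlated limit of density functional theory, the many-electron problem turns into multi-marginal optimal transport (MMOT) with Coulomb cost \cite{Se99,CFK13,BDG12}. On the line its solution is explicit for every number $N$ of electrons \cite{CDD15}. Friesecke, Schulz and V\"ogler \cite{FSV21} used this to validate their genetic column generation algorithm on homogeneous one-dimensional systems with $\ell=4N$ gridpoints, a family which models the thermodynamic limit. They also showed that the pricing problem, whose solution certifies optimality, is NP-complete for general pair costs. Their test family suggests two questions. What is its solution in three dimensions? And does so coarse a discretization predict anything about quantum electrons?

Both questions are close to Wigner's conjecture \cite{Wi34} that the dilute electron gas crystallizes, the expected structure being body-centred cubic (BCC); see \cite{Le22} for a review. For classical ground states, crystallization is known in dimensions $1$, $8$ and $24$ \cite{CK07,CKMRV22}, and has recently been obtained in the plane, see \cite{MS26}. In three dimensions, Muratov and Novaga \cite{MN26} proved that BCC has the least Coulomb energy among Bravais lattices. On grids, ground states are known in one dimension \cite{Hu78} and, for various interactions, at half filling \cite{FILS80,BDL12}. BCC also occurs as a densest hard-core configuration in $\Z^3$ \cite{MSS21}. Long-range order in the presence of fluctuations is known for one-dimensional jellium \cite{BL75} and, by reflection positivity, for charge-symmetric lattice Coulomb gases \cite{FILS80}. The contour expansions of \cite{DFF96,BKU96} treat quantum lattice systems with short-range interactions.

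Here we answer both questions. On the periodic cubic grid with $\ell=4N$, the BCC crystals are the only minimizers among \emph{all} configurations, simultaneously for all nonconstant completely monotone interactions (Theorem \ref{T:grid}). This solves the transport problem for every size of the torus. Moreover, the discrete solution determines the order of continuum electrons in a deep periodic potential with wells at the gridpoints, when $\hbar$ is small and $T\le\hbar^2$ (Theorem \ref{T:quantum}). The electrons can tunnel, all wells are equivalent, and the repulsion selects one well in four in a pattern which persists over arbitrary distances. We know of no published proof of such order for the three-dimensional electronic Schr\"odinger operator.

The proof has three ingredients.
\begin{itemize}
\item \emph{An explicit certificate}, in the sense of the linear programming bounds of \cite{CK07}. The Fourier series of a Gaussian on $\Z$ is both convex and log-concave as a function of $\cos k$. At quarter filling of $\Z^3$, these two properties give a sharp bound.
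\item \emph{A Peierls argument for the electric field.} We cut out a disordered region, translate the remaining pieces into register, and absorb the severed flux by a small number of vacancies and interstitials. The idea of such screening goes back to \cite{ACO09,SS12}.
\item \emph{A randomized version of this operation.} Its kinetic energy cost is proportional to the size of the region, although the operation depends on all $N$ positions. The energy--entropy balance inequality \cite{Sew77} and Herbst's argument \cite{Led01} then give exponential bounds. No path integral is used, so antisymmetry and spin cause no difficulty.
\end{itemize}
The results are stated in section \ref{sec:results}, and the transport problem is solved in section \ref{sec:cert}. Sections \ref{sec:cont}--\ref{sec:surgery} treat classical particles with continuous positions, and section \ref{sec:quantum} treats the quantum system.

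\section{MMOT, crystals, main results}\label{sec:results}

{\bf Discretized transport.} Let $L$ be even and $\T=(\R/L\Z)^3$. Let $X\subset\T$ be the set of the $\ell=L^3$ integer points, or \emph{sites}, and let $N=\ell/4$. For a pair potential $w$ the problem is:
\begin{equation}\label{MMOT}
\begin{split}
&\mbox{Minimize } C[\gamma]=\int_{X^N}\sum_{i<j}w(x_i-x_j)\,d\gamma\\
&\mbox{over symmetric probability measures $\gamma$ with uniform marginal.}
\end{split}
\end{equation}
As in \cite{FV18,FSV21}, a symmetric plan is a probability distribution on \emph{columns}. We write these as occupation vectors $n:X\to\{0,1,2,\dots\}$ with $\sum_xn_x=N$. The marginal constraint reads $\E n_x=1/4$.

\medskip\noindent
{\bf Interactions.} We consider
\begin{equation}\label{w}
w(x)=\int_0^\infty e^{-s|x|^2}d\mu(s),\qquad \mu\ge0,\quad \mu\ne0,\quad \int_0^\infty e^{-s}d\mu(s)<\infty,
\end{equation}
with $\mu$ a measure on $(0,\infty)$. By Bernstein's theorem this includes, up to an additive constant, every nonconstant completely monotone function of $|x|^2$. The choice $d\mu=(\pi s)^{-1/2}e^{-\eps^2s}ds$ gives the interaction $(\eps^2+|x|^2)^{-1/2}$ used in \cite{FSV21}. On the torus we use the Ewald periodization
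\begin{equation}\label{wper}
\int_0^\infty\Big(\sum_{z\in\Z^3}e^{-s|x+Lz|^2}-1_{s\le1}(\pi/s)^{3/2}L^{-3}\Big)d\mu(s),
\end{equation}
which may equal $+\infty$ at $x=0$. For $w=1/|x|$ this is the periodic Coulomb potential $G$, which satisfies $-\Delta G=4\pi(\delta_0-L^{-3})$.

\medskip\noindent
{\bf Crystals.} The BCC lattice is
$$
\Lambda=\{x\in\Z^3: x_1\equiv x_2\equiv x_3 \bmod 2\}.
$$
Its four cosets $\Lambda+a$, $a\in\{0,\be_1,\be_2,\be_3\}$, will be called the \emph{crystals}, and $a\in\Z^3/\Lambda$ their \emph{phase}. Let $\gamma_*$ be the plan giving weight $1/4$ to each crystal. It is the symmetrized Monge plan whose maps are the translations by elements of $\Lambda$. A \emph{plaquette} is a set $P=\{x,x+\be_i,x+\be_j,x+\be_i+\be_j\}$ with $i<j$, and $n(P)$ is its total occupation.

\begin{thm}[Exact solution]\label{T:grid}
For every even $L$ and every interaction \eqref{w}--\eqref{wper}, the four crystals are the only columns of minimal cost. Hence $\gamma_*$ is the unique solution of \eqref{MMOT}, and a constant function is a Kantorovich potential.
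\end{thm}

The independence of the interaction is a feature of the grid. In $\R^3$, BCC loses to the face-centred cubic lattice for strongly screened Yukawa potentials \cite{LW26}.

The benchmark in \cite{FSV21} has an open boundary. In three dimensions the boundary contributes only a surface term.

\begin{thm}[Open boundary]\label{T:open}
Let $L$ be even, replace $X$ by $\{1,\dots,L\}^3\subset\R^3$, and let $w(x)=(\eps^2+|x|^2)^{-1/2}$ with $\eps\ge0$. Then $C[\gamma_*]$ exceeds the minimum of \eqref{MMOT} by at most $CN^{2/3}$. In every optimal plan, the expected number of plaquettes $P\subset X$ with $n(P)\ne1$ is at most $C_\eps N^{2/3}$.
\end{thm}

\noindent
{\bf Quantum electrons.} On $\bigwedge^NL^2(\T;\mathbb C^2)$, still with $N=L^3/4$, consider
\begin{equation}\label{Ham}
\calH=-\hbar^2\sum_{i=1}^N\Delta_{x_i}+\sum_{i=1}^NV(x_i)+\sum_{i<j}G(x_i-x_j).
\end{equation}
In these units small $\hbar$ corresponds to low density. We assume that
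\begin{equation}\label{V}
V \mbox{ is continuous and $\Z^3$-periodic},\qquad V(0)=0,\qquad V(y)\ge V_0\dist(y,\Z^3)^2 .
\end{equation}
An example is $V_0\sum_j\sin^2(\pi y_j)$. The \emph{cell} of a site $x$ is $x+[-\frac12,\frac12)^3$, and $n_x$ now denotes the number of particles in it.

\begin{thm}[Crystallization]\label{T:quantum}
There are absolute constants $V_0$ and $L_0$ such that the following holds for every $V$ satisfying \eqref{V} and every even $L\ge L_0$.
\begin{itemize}
\item[(a)] The only minimizers of the potential energy in \eqref{Ham} are the four crystals.
\item[(b)] Let $\langle\cdot\rangle$ be any ground state of $\calH$, or its Gibbs state at a temperature $0<T\le\hbar^2$. Then
$$
\Big|\frac1N\sum_{x\in X}\langle n_xn_{x+z}\rangle-1_\Lambda(z)\Big|\le\omega(\hbar)\qquad\mbox{for all }z\in X,
$$
where the function $\omega$ depends only on $V$, and $\omega(\hbar)\to0$ as $\hbar\to0$.
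\end{itemize}
\end{thm}

The point of (b) is its uniformity in $z$ and $L$. An energy estimate alone would only show that defects are rare, which is compatible with a mosaic of large domains of different phases.

\section{An optimality certificate}\label{sec:cert}

Fix $s>0$. By the Jacobi triple product,
\begin{equation}\label{jacobi}
\sum_{j\in\Z}e^{-sj^2}e^{ijk}=\theta(1+\cos k),\qquad \theta(t)=\theta(0)\prod_{j\ge1}(1+b_jt),
\end{equation}
where $\theta(0)>0$ and $b_j=2e^{-(2j-1)s}(1-e^{-(2j-1)s})^{-2}>0$. Define
$$
\beta_s=\theta(0)^2\theta'(2)>0,\qquad \alpha_s=\theta(0)^2\theta(2)+\beta_s .
$$
Let $m_s$ be the kernel on $\Z^3$ obtained from $e^{-s|x|^2}$ by subtracting $\alpha_s$ at the origin and $\beta_s/2$ at its six neighbours. With $t_j=1+\cos k_j$, its Fourier series is
$$
\widehat m_s(k)=\theta(t_1)\theta(t_2)\theta(t_3)-\alpha_s-\beta_s(\cos k_1+\cos k_2+\cos k_3).
$$

\begin{lem}\label{L:cert}
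We have $\widehat m_s(k)\ge\theta(0)^3b_1^2\,(t_1t_2+t_1t_3+t_2t_3)$. Moreover $\widehat m_s$ vanishes at $(0,\pi,\pi)$ and its permutations.
\end{lem}

\begin{proof}
Put $t=t_1+t_2+t_3$ and $p=t_1t_2+t_1t_3+t_2t_3$. For $b>0$ we have $\prod_{i=1}^3(1+bt_i)\ge1+bt+b^2p$. Multiplying over $b=b_1,b_2,\dots$ gives
$$
\theta(t_1)\theta(t_2)\theta(t_3)\ge\theta(0)^2\theta(t)+\theta(0)^3b_1^2\,p .
$$
The entire function $\theta$ has nonnegative Taylor coefficients, so $\theta(t)\ge\theta(2)+\theta'(2)(t-2)$ for $t\ge0$. Since $t-2=1+\sum_j\cos k_j$, the inequality follows. All steps are equalities for $(t_1,t_2,t_3)=(2,0,0)$.
\end{proof}

For later use we note that $\beta_s\le\alpha_s\le1$, because $1-\alpha_s$ is the mean of $\widehat m_s$. By \eqref{jacobi}, both $1-\alpha_s$ and $\beta_s$ are $O(e^{-s})$ as $s\to\infty$.

\begin{proof}[Proof of Theorem \ref{T:grid}]
Let $q=n-\frac14$, and let $c_s(n)$ be the cost of $n$ for the periodized Gaussian. We claim that
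\begin{equation}\label{identity}
2\big(c_s(n)-c_s(1_\Lambda)\big)=\langle q,m_s*q\rangle+\alpha_s\sum_xn_x(n_x-1)+\beta_s\sum_{x}\sum_{j=1}^3n_xn_{x+\be_j}.
\end{equation}
Since $\sum_xn_x$ is fixed, the two sides differ by a constant, by the definition of $m_s$. For a crystal the last two terms vanish. So does the first, by Lemma \ref{L:cert}, because
\begin{equation}\label{bragg}
1_\Lambda(x)-\tfrac14=\tfrac14\big((-1)^{x_2+x_3}+(-1)^{x_1+x_3}+(-1)^{x_1+x_2}\big).
\end{equation}
This proves \eqref{identity}. The quadratic form $\sum_Pq(P)^2$ has symbol $4(t_1t_2+t_1t_3+t_2t_3)$, so
\begin{equation}\label{plaq}
\langle q,m_s*q\rangle\ge\tfrac14\theta(0)^3b_1^2\sum_P(n(P)-1)^2 .
\end{equation}
Integration against $\mu$ shows that the crystals are minimizers, and that every minimizer has $n(P)=1$ for all $P$.

In any box of sites with at least two sites per side, this condition forces $n$ to be a crystal. Indeed, each unit cube then carries two particles with no common face. They are antipodal, so they are the trace of one crystal. Adjacent cubes share the particle on their common face, and therefore have the same phase.

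Finally, the marginal constraint fixes the four weights at $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:open}]
Extend $q=n-\frac14 1_X$ by zero to $\Z^3$. Let $J[\gamma]$ be half the right side of \eqref{identity}, integrated against $\mu$ and $\gamma$. As $\E q=0$ for all admissible plans, $C[\gamma]-C[\gamma_*]=J[\gamma]-J[\gamma_*]$. As in \eqref{plaq}, $J[\gamma]\ge c_\eps\E\sum_{P\subset X}(n(P)-1)^2$. It therefore suffices to prove $J[\gamma_*]\le CL^2$, and by monotonicity in $\mu$ we may take $\eps=0$.

The function $\widehat m=\int\widehat m_s\,d\mu\ge0$ is smooth for $k\neq0$ and bounded by $C|k|^{-2}$. This follows from Poisson summation for $s\le1$ and from the $O(e^{-s})$ bounds for $s\ge1$. For a crystal, $q$ is a combination of three functions $e^{iK\cdot x}1_X$ with $\widehat m(K)=0$. The Fourier transform of such a function has modulus at most $\prod_j\min(L,\pi/|k_j-K_j|)$, with distances taken modulo $2\pi$. On $|k|\ge1$ we use $\widehat m(k)\le C|k-K|^2$ and obtain a contribution $O(L^2)$. On $|k|\le1$ the transform is $O(L)$, because two components of $K$ equal $\pi$. This again contributes $O(L^2)$.
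\end{proof}

\begin{rem}
Optimality extends to $\mathcal C+2\Z^d$ at filling $1/(d+1)$, for every perfect single-error-correcting code $\mathcal C\subset\{0,1\}^d$. BCC is the case $\mathcal C=\{000,111\}$. Indeed, by log-concavity of $\theta$, the minimum of $\prod_j\theta(t_j)$ over $t_j\in[0,2]$ with $\sum t_j=t\in[2i,2i+2]$ is $\theta(0)^{d-1-i}\theta(2)^i\theta(t-2i)$. This is an increasing convex function of $t$, since $\theta'(2)/\theta(2)\le\theta'(0)/\theta(0)$. A supporting line at $t=d-1$ gives the certificate, because the nonzero frequencies of a perfect code satisfy $k\in\{0,\pi\}^d$ and $1+\sum_j\cos k_j=0$.
\end{rem}

\section{From gridpoints to continuous positions}\label{sec:cont}

From now on $c$ and $C$ denote positive absolute constants, and $L$ is large. We write $\|\cdot\|$ for the $L^2(\T)$ norm and $\cl(t)=\min(1,\max(0,t))$. For an $N$-particle configuration $\bx$, let $W(\bx)$ be the potential energy in \eqref{Ham} minus that of a crystal.

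\subsection{A local form of the energy}

We smear the charges in two ways. First, let $\eta$ be a smooth, radially nonincreasing probability density supported in $|y|\le1/8$. We take it so concentrated that
\begin{equation}\label{U}
U:=\iint\frac{\eta(y)\eta(y')}{|y-y'|}\,dy\,dy'\ \ge\ 1+\int_0^\infty(1-\alpha_s)\frac{ds}{\sqrt{\pi s}} .
\end{equation}
By Newton's theorem, $v_\eta=|y|^{-1}-\eta*\eta*|y|^{-1}$ is nonnegative and vanishes for $|y|\ge1/4$. Moreover $G_\eta:=G-v_\eta$ equals $\eta*G*\eta$ up to a constant. Thus
\begin{equation}\label{Wsplit}
W(\bx)=W_\eta(\bx)+\sum_{i<j}v_\eta(x_i-x_j)+\sum_iV(x_i),
\end{equation}
where $W_\eta$ is the excess energy for the pair potential $G_\eta$.

The second smearing turns every crystal into a constant density. Let $\eta_b=b^{-3}\eta(\cdot/b)$. Let $\varphi_b$ be the $\Lambda$-periodic solution with mean zero of $\Delta\varphi_b=\frac14-\sum_{x\in\Lambda}\eta_b(\cdot-x)$. Fix an even $\chi_0\in C_c^\infty$ whose $\Lambda$-translates sum to one, and set $\zeta=\eta_b+\Delta(\chi_0\varphi_b)$. By Poisson summation, $\varphi_b$ and its derivatives decay faster than any power of $b$, while $\eta_b\ge cb^{-3}$ on the support of $\chi_0$ for large $b$. We may thus fix $b$ so that $\zeta\ge0$. Then $\zeta$ is an even probability density in $C_c^\infty$, and
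$$
\sum_{x\in\Lambda}\zeta(\cdot-x)=\tfrac14 .
$$
By Newton's theorem, $\zeta-\delta_0$ is the Laplacian of a compactly supported function. Hence $G_\eta=v+\zeta*G*\zeta+\mbox{const}$ for an even function $v\in C_c^\infty$ independent of $L$. Fix an integer $R_0\ge4$ such that $v$ and $\zeta$ vanish for $|y|\ge R_0-3$.

For a configuration $\bx$ with any number of particles and a vector field $F\in L^2$, define
\begin{align*}
\sigma_\bx&=\sum_i\zeta(\cdot-x_i)-\tfrac14,\qquad\qquad h_i=\frac12\sum_{j\ne i}v(x_i-x_j)-\frac12\sum_{y\in\Lambda\setminus0}v(y),\\
\calE(\bx,F)&=\sum_ih_i+\sum_{i<j}v_\eta(x_i-x_j)+\sum_iV(x_i)+2\pi\|F\|^2 .
\end{align*}
The equation $\dv F=\sigma_\bx$ forces $\bx$ to have $N$ particles. Its solution of least norm is $F_\bx=-\nabla G*\sigma_\bx/4\pi$. We have
\begin{equation}\label{local}
W_\eta(\bx)=\sum_ih_i+2\pi\|F_\bx\|^2,\qquad W(\bx)=\min_{\dv F=\sigma_\bx}\calE(\bx,F),
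\end{equation}
since the two sides of the first identity differ by a constant and vanish on crystals.

Write $x_i=[x_i]+u_i$, where $[x_i]$ is the site whose cell contains $x_i$. A site $x$ is \emph{regular of phase $a$} if $n=1_{\Lambda+a}$ on the cube $\{y\in X:|y-x|_\infty\le R_0\}$ and all particles in these cells have $|u_i|\le1/10$. Otherwise $x$ is a \emph{defect}. Neighbouring regular sites have the same phase. We measure the disorder at $x$ by
$$
d_x=1_{\{x\ \rm is\ a\ defect\}}+n_x(n_x-1)+\sum_{[x_i]=x}|u_i|^2 .
$$

\begin{lem}\label{L:h}
For every configuration, $\sum_ih_i\ge-C\sum_xd_x$.
\end{lem}

\begin{proof}
The particles in a defect cell $x$ contribute at least $-C\sum_{|y-x|_\infty\le R_0}n_xn_y$. The sum of these terms is at least $-C\sum d_x$. If $[x_i]$ is regular, Taylor expansion and $\sum_{y\in\Lambda}\nabla v(y)=0$ give
$$
h_i=-\frac12\sum_j\nabla v([x_i]-[x_j])\cdot u_j+O\Big(\sum_j|u_j|^2\Big),
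$$
where $j$ runs over the particles in the cube around $[x_i]$. Sum over all such $i$. The coefficient of $u_j$ is bounded, and by the same cancellation it vanishes unless there is a defect within distance $R_0$ of $[x_j]$.
\end{proof}

\subsection{Coercivity}

\begin{prop}\label{P:coerc}
There are absolute constants $V_0$ and $c_0>0$ such that, under \eqref{V},
$$
\calE(\bx,F)\ge c_0\Big(\sum_xd_x+\|F\|^2\Big)\qquad\mbox{whenever }\dv F=\sigma_\bx .
$$
\end{prop}

This contains Theorem \ref{T:quantum}(a).

\begin{proof}
By Lemma \ref{L:h}, $\calE\ge2\pi\|F\|^2-C\sum d_x$. It therefore suffices to prove $W\ge c\sum d_x$.

\emph{Step 1: particles on the grid.} Let $n$ be a column. On $X$, the potential $G_\eta$ is the periodized Coulomb potential with the singular term $1/|0|$ replaced by $U$. To compute $2W_\eta(n)$, subtract $\sum n_x(n_x-1)$ from \eqref{identity}, integrate in $s$, and add $U\sum n_x(n_x-1)$. Every defect has a plaquette with $n(P)\ne1$ in its cube. Hence \eqref{plaq} and \eqref{U} give $\sum d_x\le CW_\eta(n)$. Lemma \ref{L:h} and \eqref{local} then give $\|F_n\|^2\le CW_\eta(n)$.

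The potential $\varphi=\sum_xn_xG_\eta(\cdot-x)$ satisfies
$$
\nabla\varphi=\sum_xn_x\nabla v(\cdot-x)-4\pi\,\zeta*F_n .
$$
The sum vanishes at regular sites, because a crystal is symmetric about every site. It follows that there are $g_x\ge0$ with $\sum g_x^2\le CW_\eta(n)$ such that $|\nabla\varphi(x)|\le g_x$, and $|\nabla^2\varphi|\le C+g_x$ on the cell of $x$.

\emph{Step 2: displacements.} Let $\by$ be an $N$-particle configuration with cell occupations $n$. Since $G_\eta$ is positive semidefinite on measures of total mass zero,
\begin{equation}\label{displ}
W_\eta(\by)\ge W_\eta(n)+\sum_i\big(\varphi(y_i)-\varphi([y_i])\big)\ge\frac12W_\eta(n)-C\sum_x\Big(\sum_{[y_i]=x}|y_i-x|\Big)^2 .
\end{equation}
The second inequality uses Step 1, Taylor's formula and Young's inequality.

\emph{Step 3: crowded cells.} Call a cell of $\bx$ crowded if $n_x>K$, and let $k$ be the number of particles in crowded cells. Subdivide each cell into a fixed number of cubes so small that $v_\eta\ge1$ between any two points of one cube. For large $K$ this gives
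$$
\sum_{i<j}v_\eta(x_i-x_j)\ge c\sum_{\rm crowded}n_x^2\ge cKk .
$$
Obtain $\by$ from $\bx$ by moving these $k$ particles so as to minimize $W_\eta$, keeping the others fixed.

Each moved particle $y_i$ is then at distance at least $(3/\pi)^{1/3}$ from every other particle $y_j$, by an argument due to Lieb (see \cite{Le22}). Namely, $y_i$ minimizes $f=\sum_{l\ne i}G_\eta(\cdot-y_l)$. Let $B$ be the open ball of volume $4$ about $y_j$, and let $f_0$ be the Newtonian potential of $\eta*\eta(\cdot-y_j)-\frac14 1_B$. Then $f_0>0$ in $B$, $f_0=0$ on $\partial B$, and $f-f_0$ is superharmonic in $B$. So $f>\min_{\partial B}f$ in $B$, and $y_i\notin B$.

Each cell of $\by$ thus holds at most $C$ moved and $K$ unmoved particles. Denote the occupations of $\by$ by $n'$. Then \eqref{Wsplit} and \eqref{displ} yield
$$
W(\bx)\ge\frac12W_\eta(n')+(V_0-CK)\sum_i|u_i|^2+c\sum_{\rm crowded}n_x^2-Ck .
$$
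Choose first $K$ and then $V_0$ large. Every defect of $\bx$ is within bounded distance of a defect of $n'$, of the old or new position of a moved particle, or of a particle with $|u_i|>1/10$. Also $n_x\le n'_x$ in uncrowded cells. By Step 1 the right side is therefore at least $c\sum d_x$.
\end{proof}

\section{Removing a disordered region}\label{sec:surgery}

\subsection{Blocks and phases}

Let $R$ be a large integer, to be fixed as an absolute constant, and let $L\ge L_0:=100R$. The constants $c,C$ do not depend on $R$, whereas $C_R$ may. Divide $\Z/L\Z$ into $M$ intervals with lengths in $[R,2R]$. Their products are the \emph{blocks}. We identify a block with the closed union of its cells, and a set of blocks with their union.

The blocks form a discrete torus with the maximum distance. A set of blocks is \emph{connected} if it is connected by steps of length at most $2$. For a set $\Gamma$ of $|\Gamma|$ blocks, $\Gamma^*$ and $\Gamma^{**}$ denote the sets of blocks within distance $1$ and $2$ of $\Gamma$. The \emph{collar} of $\Gamma$ is $\Gamma^*\setminus\Gamma$.

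Fix an $N$-particle configuration $\bx$, and put $F=F_\bx$. For a union of cells $A$ let
$$
e(A)=\sum_{x\in A}d_x+\int_A|F|^2 .
$$
A block $B$ is \emph{ordered} if it contains at most $R^{6/5}$ defects, and \emph{calm} if $e(B)\le R^{6/5}$. Calm blocks are ordered.

In an ordered block, the regular cells of a given phase have relative perimeter at most $6R^{6/5}$. By the relative isoperimetric inequality, one phase occupies all but $CR^{9/5}$ sites. We call it the phase of the block. Applied to the union of two ordered blocks with a common face, the same argument shows that their phases agree.

\begin{lem}\label{L:phase}
Let $\Gamma$ be connected with ordered collar. Suppose that in each of the three directions, some coordinate circle of blocks is contained in $\Gamma$ or disjoint from $\Gamma$. Then the phases of the collar blocks extend uniquely to a function $a$ on all blocks outside $\Gamma$ which is constant across their common faces.
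\end{lem}

\begin{proof}
Let $p$ be the phase on the collar and $0$ on $\Gamma$. For blocks $B,B'$ with a common face, put $\xi(B,B')=p(B')-p(B)\in\Z^3/\Lambda$ if one of them is in $\Gamma$, and $\xi(B,B')=0$ otherwise. Within $\Gamma^*$, $\xi$ is the discrete gradient of $p$. A $2\times2$ square of blocks lies in $\Gamma^*$ or avoids $\Gamma$, so $\xi$ sums to zero around it. Also $\xi$ vanishes along the three circles. Hence $\xi$ is the gradient of a function $a$ on the whole torus. Since $\Gamma^*$ is connected through faces, we may normalize $a=p$ on $\Gamma^*$. Uniqueness holds because every component of the complement of $\Gamma$ meets the collar.
\end{proof}

\subsection{Cutting and screening}

Call $\Gamma$ \emph{admissible} if it satisfies the hypotheses of Lemma \ref{L:phase} and all blocks in $\Gamma^{**}\setminus\Gamma$ are calm. We regard $a$ as a locally constant function on $\T\setminus\Gamma$ with values in $\{0,\be_1,\be_2,\be_3\}$. Let $\rho(y)$ be the distance from $y$ to $\Gamma$ in the maximum norm, and put $e_\Gamma=e(\{\rho\le2R_0\})$. For an integer $t\in[R/8,R/4]$ set
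$$
A=\{\rho>t\},\qquad O=\{y+a(y):y\in A\},\qquad \tau(y)=y-a(y).
$$
Up to boundaries, $A$ and $O$ are unions of cells, and $\{\rho>t+1\}\subset O\subset\{\rho>t-1\}$. The bijection $\tau:O\to A$ is locally a translation, and it shifts the phase of the collar to $0$.

A \emph{splitting} declares every particle \emph{kept} or \emph{removed}. Particles outside $O$ must be removed, particles at distance more than $1/4$ from $\T\setminus O$ must be kept, and the remaining choices are arbitrary. A \emph{refill} is a set $m$ of sites outside $A$ whose cardinality is the number of removed particles.

\begin{prop}\label{P:surgery}
Let $R$ be large, $\Gamma$ admissible, and $c_1=c_0/4$. For each $t$ and each splitting there is a refill $m$ with
$$
W\big(\tau({\rm kept})\cup m\big)\le W(\bx)-c_1e_\Gamma+{\rm Err}(t).
$$
Here ${\rm Err}(t)$ is independent of the splitting, and its average over $t$ is at most $CR^{23/20}|\Gamma|$.
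\end{prop}

Since $23/20<6/5$, the error per block is smaller than the gain from a block which is not calm.

\begin{proof}
We cut $\bx$ into an outer and an inner configuration and restore Gauss' law for each. Proposition \ref{P:coerc}, applied to the inner one, will give the gain.

\emph{Step 1: the cut.} Define
$$
\bx^+=\tau({\rm kept})\cup(\Lambda\setminus A),\qquad \bx^-=({\rm removed})\cup\{x\in O\cap X: x\in\Lambda+a(x)\}.
$$
With $\chi=\cl(\rho-t-1)$, let $F^+=(\chi F)\circ\tau^{-1}$, extended by zero, and $F^-=(1-\chi)F$. The residuals $r^\pm=\dv F^\pm-\sigma_{\bx^\pm}$ vanish outside the \emph{seam} $\Sigma=\{|\rho-t|\le2R_0\}$. The seam lies in the collar, and within each block it is covered by six slabs of bounded width.

For a collar block $B$, consider the sites within distance $4R_0$ of $B\cap\Sigma$. Let $\eps_B$ be the value of $e$ on their cells. Let $\iota_B$ be the number of those which are \emph{wrong}, meaning regular with a phase different from that of their block. Each site is counted for boundedly many $t$, and collar blocks are calm. So $\sum_t\eps_B\le CR^{6/5}$ and $\sum_t\iota_B\le CR^{9/5}$. Hence
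\begin{equation}\label{Q}
Q(t):=|\Gamma|+\sum_B\big(\iota_B+R\,\eps_B^{1/2}+\eps_B^{5/3}\big)\quad\mbox{has average at most }CR^{11/10}|\Gamma| .
\end{equation}

Put $\tilde d_y=d_y+1_{\{y\ \rm wrong\}}$. On a cell $x$ of the seam, each of $\bx$, $\bx^+$, $\bx^-$ satisfies
$$
|\sigma|\le C\sum_y\tilde d_y^{1/2},\qquad \sum_{[x_i]=x}|h_i|\le C\sum_y\big(\tilde d_y+\tilde d_y^{1/2}\big),
$$
with sums over $|y-x|_\infty\le2R_0$. Indeed, if none of these sites is a defect or wrong, all three configurations are locally crystals with displacements among the $u_i$. Otherwise the bounds follow by counting particles.

Away from the seam, old particles retain their values $h_i$, and new ones have $h_i=0$. The terms $V$, $v_\eta$ and $\|F\|^2$ can only decrease in total. By Cauchy--Schwarz,
\begin{equation}\label{cut}
\calE(\bx^+,F^+)+\calE(\bx^-,F^-)\le W(\bx)+CQ(t).
\end{equation}

Fix a sign and write $r=r^\pm$. On $B$, the function $|r|$ is at most the sum of a bounded function supported near wrong sites and a function of squared $L^2$ norm at most $C\eps_B$. Split $r=r'+r''$, where $r'=r1_{\{|r|\le C_1\}}$ and $C_1$ is a large absolute constant. Then
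\begin{equation}\label{res}
\int_B|r'|\le C(\iota_B+R\,\eps_B^{1/2}),\qquad \int_B\big(|r''|+|r''|^{6/5}\big)\le C\eps_B .
\end{equation}

\emph{Step 2: screening.} Call a site \emph{fresh} if it lies in the newly inserted crystalline region of $\bx^\pm$ and outside the seam. Adding particles at vacant fresh sites, or deleting them at occupied ones, changes $\calE$ by at most $C$ per site. We shall find such changes $k_y\in\{0,\pm1\}$ and a field $Z$, supported within distance $R_0$ of $\Gamma^*$, such that
\begin{equation}\label{screen}
\dv Z=\sum_yk_y\zeta(\cdot-y)-r,\qquad \|Z\|^2+\sum_y|k_y|\le CQ(t).
\end{equation}

The tool is the following consequence of the Sobolev--Poincar\'e inequality. Let $f$ have integral zero and be supported in a box of bounded aspect ratio. The gradient of the Neumann solution in the box, extended by zero, has divergence $f$ and norm at most $C\|f\|_{L^{6/5}}$. It depends linearly on $f$, and $C$ is independent of the size of the box.

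(i) Let $K$ be a large even constant. For each cell $x$ of the seam choose a cube of $K^3$ fresh sites within distance $CK$. For $\bx^+$ one finds it by moving a distance $2K$ towards $\Gamma$. For $\bx^-$ one moves each coordinate by $2K$ towards the middle of the block, which increases $\rho$ by $2K$.

Spread the integral of $r'$ over the cell evenly on the vacant sites of this cube if it is positive, and on the occupied sites otherwise. Let $\bar k_y$ be the total amount received by $y$. At most $CK^2$ cells contribute to $y$, so $|\bar k_y|\le CC_1/K$. We fix $K$ so that $|\bar k_y|\le1$. Solving cell by cell on boxes of side $CK$, we see that $\sum\bar k_y\zeta(\cdot-y)-r'$ is the divergence of a field of squared norm at most $C\int|r'|$. Also $\sum|\bar k_y|\le\int|r'|$.

(ii) Independently for each $y$, let $k'_y$ be the sign of $\bar k_y$ with probability $|\bar k_y|$, and zero otherwise. For collar blocks put
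$$
\nu_B=\int_Br''+\sum_{y\in B}(\bar k_y-k'_y).
$$
The sum of the $\nu_B$ is an integer, because $\int r$ equals $N$ minus the number of particles of $\bx^\pm$.

Walk around a spanning tree of $\Gamma^*$, with adjacency through faces, and order the collar blocks by first visit. Let $j_B$ be the increments of the integer parts of the partial sums of the $\nu_B$. Then the partial sums of $\nu_B-j_B$ lie in $[0,1)$ and end at $0$. Carrying these partial sums along the walk exhibits $\sum_B(j_B-\nu_B)1_B/{\rm vol}(B)$ as the divergence of a field of squared norm at most $C|\Gamma|$.

(iii) For every outcome, $|j_B|\le CR^2$. Each collar block contains a cube of side $cR$ of fresh sites not used in (i). It lies in $\{\rho\le R/16\}$ for $\bx^+$, and in $\{\rho\ge R/3\}$ for $\bx^-$. In this cube add $j_B$ particles, or delete $-j_B$. Denote these changes by $k''_y$, and put $k=k'+k''$. The function
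$$
\sum_{y\in B}(k'_y-\bar k_y+k''_y)\zeta(\cdot-y)-r''1_B-(j_B-\nu_B)\frac{1_B}{{\rm vol}(B)}
$$
has integral zero. Solve for it on $B$ enlarged by $R_0$, neutralizing each summand by a multiple of $1_B$. The variables $k'_y-\bar k_y$ are independent and centred, and $\|\sum_{y\in B} k''_y\zeta(\cdot-y)\|_{L^{6/5}}\le C|j_B|^{5/6}$. By \eqref{res}, the expected squared norm of the solution is at most
$$
C\Big(\sum_{y\in B}|\bar k_y|+\E|j_B|^{5/3}+\eps_B^{5/3}\Big)\le C\Big(1+\sum_{y\in B}|\bar k_y|+\eps_B^{5/3}\Big).
$$
The right side also bounds $\E\sum_{y\in B}|k_y|$.

Let $Z$ be the sum of the fields in (i)--(iii). Their supports have bounded overlap. So the estimate in \eqref{screen} holds in expectation, and hence for some outcome.

\emph{Step 3: conclusion.} Let $\tilde\bx^\pm$ be the modified configurations and $Z^\pm$ the corresponding fields. Then $\tilde F^\pm=F^\pm+Z^\pm$ satisfies $\dv\tilde F^\pm=\sigma_{\tilde\bx^\pm}$. In particular $\tilde\bx^+$ has $N$ particles, so it equals $\tau({\rm kept})\cup m$ for a refill $m$.

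The squared norm of $F^\pm$ on the support of $Z^\pm$ is at most $e(\Gamma^{**})\le e_\Gamma+CR^{6/5}|\Gamma|$. By \eqref{cut}, \eqref{screen} and Young's inequality,
$$
\calE(\tilde\bx^+,\tilde F^+)+\calE(\tilde\bx^-,\tilde F^-)\le W(\bx)+R^{-1/20}\big(e_\Gamma+CR^{6/5}|\Gamma|\big)+CR^{1/20}Q(t).
$$
By \eqref{local}, the first term on the left is at least $W(\tilde\bx^+)$. On $\{\rho\le R/10\}$ we have $\tilde\bx^-=\bx$ and $F^-=F$. By Proposition \ref{P:coerc}, the second term is therefore at least $\frac12c_0e_\Gamma-CQ(t)$. The assertion follows from \eqref{Q}.
\end{proof}

\section{Long-range order of the quantum system}\label{sec:quantum}

Theorem \ref{T:quantum}(b) will follow from a Peierls bound.

\begin{prop}\label{P:peierls}
There are an absolute constant $R$ and a number $\hbar_0=\hbar_0(V)>0$ with the following property. If $\hbar\le\hbar_0$, then in each state considered in Theorem \ref{T:quantum}(b), and for each connected set $S$ of blocks,
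$$
{\rm Prob}(\mbox{no block of $S$ is ordered})\le e^{-c|S|/\hbar}.
$$
\end{prop}

Choosing $\Gamma$ and $m$ as deterministic functions of $\bx$ would cut the wavefunction sharply and cost infinite kinetic energy. We therefore choose them at random, with probabilities which vary slowly with $\bx$. Below, the gradient of a function of $\bx$ is taken in all $3N$ coordinates.

\subsection{A randomized operation}

{\bf A continuous measure of disorder.} Fix a smooth $\psi\ge0$ which equals $1$ on $[-\frac14,\frac14]^3$, is supported in $[-\frac34,\frac34]^3$, and whose $\Z^3$-translates sum to one. Being smooth and nonnegative, it satisfies $|\nabla\psi|^2\le C\psi$. Put $\tilde n_y=\sum_i\psi(x_i-y)$ and
$$
D_B=C_2\Big(\sum_P(\tilde n(P)-1)^2+\sum_y\sum_i\psi(x_i-y)|u_i|^2\Big),
$$
with sums over the plaquettes and sites within distance $R_0+2$ of $B$. For a suitable absolute constant $C_2$,
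\begin{equation}\label{DB}
\sum_{x\in B}d_x\le D_B\le C\sum_{\dist_\infty(x,B)\le2R_0}d_x .
\end{equation}
For the first inequality, note that near a defect either some $|u_i|$ exceeds $1/10$, or $\tilde n=n$ and some $n(P)\ne1$. Large occupations are controlled by $n_x\le\sum_{|y-x|_\infty\le1}\tilde n_y$. For the second, note that $\tilde n(P)=1$ if $P$ contains a regular site.

The function $D_B$ is Lipschitz. On $\{D_B\le R^{6/5}\}$ all $\tilde n_y$ involved are at most $C_R$, so $|\nabla\psi|^2\le C\psi$ gives $|\nabla D_B|\le C_R$ there. Each particle affects boundedly many $D_B$. Therefore
\begin{equation}\label{bS}
b_S:=\sum_{B\in S}\cl\big(2R^{-6/5}D_B-1\big)\quad\mbox{satisfies}\quad|\nabla b_S|^2\le C_R|S| .
\end{equation}
If no block of $S$ is ordered, then $b_S=|S|$.

\medskip\noindent
{\bf Tests.} A \emph{test} with angle $\vartheta(\bx)$ is positive with probability $\sin^2\vartheta(\bx)$, independently of all other tests. We use two kinds.
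\begin{itemize}
\item The \emph{block test} of $B$ has angle $\frac\pi2\cl\big(2R^{-6/5}(D_B+\int_B|F_\bx|^2)-1\big)$. It \emph{covers} $B$.
\item For each $r=2^jR\le L/20$, $j\ge0$, fix a maximal $r$-separated set of points $z\in\T$ in the maximum norm. The \emph{crowd test} $(z,r)$ has angle $\frac\pi2\cl\big(r^{-3}\sum_i\psi(\frac{x_i-z}{8r})-2000\big)$. It covers all blocks meeting the cube $\{|y-z|_\infty\le8r\}$.
\end{itemize}
A block is \emph{marked} if it is covered by a positive test. Unmarked blocks are calm, by \eqref{DB}. If all crowd tests covering $B$ are negative, then
\begin{equation}\label{growth}
\#\{i:|x_i-y|\le r\}\le Cr^3\qquad\mbox{for all }y\in B,\ r\ge R .
\end{equation}

\medskip\noindent
{\bf The operation.} Given $S$ and $\bx$, proceed as follows.
\begin{enumerate}
\item Explore the connected component $\Gamma$ of $S\cup\{\mbox{marked blocks}\}$ which contains $S$. If it has at least $M^2$ blocks, adjoin the three coordinate circles through a fixed block of $S$, and continue exploring to obtain the enlarged component, again called $\Gamma$. Blocks are examined according to a fixed rule, and only those in $\Gamma^{**}$ are examined. For each of them, first reveal the crowd tests covering it. Reveal its block test only if these are all negative.
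\item Choose the integer $t\in[R/8,R/4]$ uniformly. Keep each particle independently with probability $\sin^2\big(\frac\pi2\cl(4\dist(x_i,\T\setminus O))\big)$.
\item Let $\Phi=-\nabla G*\eta/4\pi$, and set
$$
\Phi_m=\sum_{y\in m}\Phi(\cdot-y),\qquad \Phi_{\rm kept}=\sum_{i\ \rm kept}\Phi(\cdot-\tau x_i).
$$
Let $\calV\subset L^2$ be the span of the fields $\Phi(\cdot-y)-\Phi(\cdot-y')$, for sites $y,y'\notin A$. Draw a standard Gaussian vector $g\in\calV$. Choose the refill $m$ which minimizes $\|\Phi_m+\Phi_{\rm kept}+\varsigma g\|$, where $\varsigma=\varsigma(R)>0$ is small. The result is $\bx'=\tau({\rm kept})\cup m$.
\end{enumerate}
The set $\Gamma$ is admissible, since a set of fewer than $M^2$ blocks misses a circle in each direction. Refills exist by Proposition \ref{P:surgery}.

An \emph{outcome} $o$ consists of the revealed test results, the function $a$, the level $t$, the set of removed particles, and $m$. Let $\chi_o(\bx)$ be the square root of its probability, and let $\E_\bx$ denote expectation over outcomes.

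\begin{lem}\label{L:random}
There is an absolute constant $C_3$ such that, with $Y=C_3R^{-6/5}e_\Gamma$,
\begin{itemize}
\item[(i)] $b_S\le Y$ and $|\Gamma|\le2|S|+2Y$;
\item[(ii)] $\E_\bx W(\bx')\le W(\bx)+\E_\bx\big(-c_1e_\Gamma+CR^{23/20}|\Gamma|\big)$;
\item[(iii)] the $\chi_o$ are Lipschitz, and $\sum_o|\nabla\chi_o|^2\le C_R\,\E_\bx|\Gamma|$ almost everywhere.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{DB}, both $b_S$ and the number of positive block tests in $\Gamma$ are at most $CR^{-6/5}e_\Gamma$.

If a revealed crowd test $(z,r)$ is positive, its cube lies in $\Gamma$, and at least $2000r^3$ particles satisfy $|x_i-z|_\infty\le6r$. Integrate $\dv F_\bx=\sigma_\bx$ against $\cl(8-|y-z|_\infty/r)$. Since $\zeta\ge0$, the result is at least $2000r^3-\frac14(16r)^3\ge r^3$. By Cauchy--Schwarz, $\int|F_\bx|^2\ge cr^5$ over the cube. Cubes of one scale have bounded overlap, so crowd tests mark at most $\sum_rC(r/R)^3r^{-5}e_\Gamma\le CR^{-5}e_\Gamma$ blocks of $\Gamma$.

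Finally, the circles are only used if $|\Gamma|\ge M^2$, and then they contribute at most $3M\le|\Gamma|/2$ blocks.

(ii) By \eqref{Wsplit}, $W(\tau({\rm kept})\cup m)$ equals $2\pi\|\Phi_m+\Phi_{\rm kept}\|^2$ plus a term independent of $m$. Let $m_*$ be the best refill and $m$ the chosen one. Then
$$
0\le\delta:=\|\Phi_m+\Phi_{\rm kept}\|^2-\|\Phi_{m_*}+\Phi_{\rm kept}\|^2\le2\varsigma\|g\|\,\|\Phi_m-\Phi_{m_*}\| .
$$
Pair the sites of $m\setminus m_*$ with those of $m_*\setminus m$. Take $m\cap m_*$ together with one site from each pair, chosen by independent fair coins. This is a refill, and $\|\Phi\|\le C$, so
$$
\|\Phi_{m_*}+\Phi_{\rm kept}\|^2\le\big\|\tfrac12(\Phi_m+\Phi_{m_*})+\Phi_{\rm kept}\big\|^2+C_R|\Gamma| .
$$
The parallelogram law gives $\|\Phi_m-\Phi_{m_*}\|^2\le2\delta+C_R|\Gamma|$. Hence $\delta\le\varsigma(\|g\|^2+2\delta+C_R|\Gamma|)$. As $\E\|g\|^2=\dim\calV\le C_R|\Gamma|$, we can fix $\varsigma(R)$ so that $2\pi\E\delta\le|\Gamma|$. Now apply Proposition \ref{P:surgery}.

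(iii) If $\sum_jw_j^2=1$, then
\begin{equation}\label{chain}
\sum_j|\nabla(\chi w_j)|^2=|\nabla\chi|^2+\chi^2\sum_j|\nabla w_j|^2 .
\end{equation}
So $\sum_o|\nabla\chi_o|^2$ is the expected total cost of the successive random choices, where a choice with conditional probabilities $w_j^2$ costs $\sum_j|\nabla w_j|^2$. A test costs $|\nabla\vartheta|^2$.

A crowd test costs at most $Cr^{-5}$, by $|\nabla\psi|^2\le C\psi$. Each block is covered by boundedly many of them per scale. A block test is revealed only when \eqref{growth} holds. Since $|\nabla_{x_i}F_\bx(y)|\le C(1+|x_i-y|)^{-3}$, it then costs at most $C_R$. At most $125|\Gamma|$ blocks are examined.

Recording $a$ costs nothing and preserves the Lipschitz property. Indeed, suppose a block is ordered in two configurations whose corresponding particles are less than $1/10$ apart. Some site is regular with the majority phase in both, so the two phases agree.

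The splitting costs at most $C$ per particle in the calm collar, hence at most $C_R|\Gamma|$.

The refill is a function of $\Pi\Phi_{\rm kept}+\varsigma g$, where $\Pi$ is the orthogonal projection onto $\calV$. By Cauchy--Schwarz it costs no more than revealing this Gaussian vector, namely
$$
\frac1{4\varsigma^2}\|\nabla\,\Pi\Phi_{\rm kept}\|^2=\frac1{4\varsigma^2}\sum_{i\ \rm kept}J(\tau x_i),\qquad J=\sum_l|\eta*\Theta_l|^2 .
$$
Here $(\Theta_l)$ is an orthonormal basis of $\calV$. The identity follows by integration by parts, as the $\Theta_l$ are gradients. We have $\int J\le\dim\calV$.

Let $r(y)$ be the distance from $y$ to the set of sites outside $A$. The fields $\eta*\Theta_l$ are harmonic where $r(y)>1/4$, and $r(\tau x_i)\ge1/2$. So $J(\tau x_i)$ is at most the mean of $J$ over the ball of radius $r(\tau x_i)/2$ about $\tau x_i$. If such a ball contains a given point $y$, its radius is comparable to $r(y)\ge1/4$, and $y$ is within $3r(y)$ of the collar. By \eqref{growth}, at most $C_Rr(y)^3$ of the balls contain $y$. Therefore $\sum_iJ(\tau x_i)\le C_R\int J\le C_R|\Gamma|$.
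\end{proof}

\subsection{Proof of the Peierls bound}

\begin{proof}[Proof of Proposition \ref{P:peierls}]
Subtract a constant from $\calH$ so that its potential energy is $W$, and let $\calH[\cdot]$ be its quadratic form. Write the state as a mixture of eigenfunctions $\Psi_j$ with eigenvalues $E_j$ and weights $p_j$. Put $T=0$ for ground states. For $\kappa\ge0$ let
$$
f^2=e^{\kappa b_S}/\langle e^{\kappa b_S}\rangle\le e^{\kappa|S|},\qquad \E_\kappa(\cdot)=\langle f^2\,\E_\bx(\cdot)\rangle .
$$

\emph{Step 1: the operation on wavefunctions.} Let $\phi_y$ be a normalized spin-up orbital obtained by rescaling a fixed smooth radial bump to the ball of radius $\sqrt\hbar$ about the site $y$. Replace a point particle at $y$, at distance at least $1/2$ from all others, by $\phi_y$. By Newton's theorem this costs an energy of at most
\begin{equation}\label{packet}
\omega_0(\hbar)=C\hbar+\max_{|y|\le\sqrt\hbar}V(y).
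\end{equation}
We take $\hbar$ so small that the total cost for a refill is at most $|\Gamma|$.

Consider an outcome $o$ whose removed set is $\{1,\dots,k\}$. Let $\Xi$ be a $k$-particle Slater determinant of Neumann eigenfunctions of the individual blocks of $\Gamma^*$, with spin, and let $\eps_\Xi$ be the sum of its eigenvalues. For the label $\lambda=(o,\Xi)$ define
$$
A_\lambda\Psi=\binom Nk^{1/2}\Big(\bigwedge_{y\in m}\phi_y\Big)\wedge\tau_*\big\langle\Xi,\chi_of\Psi\big\rangle_{1,\dots,k}.
$$
The inner product is in the first $k$ variables, and $\tau_*$ transports the other variables by $\tau$. The transported function is antisymmetric and vanishes unless all its particles are in $A$. The orbitals $\phi_y$ are supported outside $A$. Hence the normalized wedge product is isometric and produces no exchange terms.

The operation is equivariant under relabelling of particles, and removed particles lie in $\Gamma^*$. It follows that $\sum_\lambda A_\lambda^*A_\lambda=f^2$.

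The map $\tau_*$ preserves the kinetic energy of the kept particles. By Neumann bracketing, the discarded kinetic energy of the removed particles is at least $\hbar^2\sum_\lambda\eps_\Xi\|A_\lambda\Psi\|^2$. For real Lipschitz $\chi$ we have the localization identity
$$
\calH[\chi\Psi_j]-E_j\|\chi\Psi_j\|^2=\hbar^2\int|\nabla\chi|^2|\Psi_j|^2 .
$$
Apply it with $\chi=\chi_of$, and use \eqref{bS}, \eqref{chain} and Lemma \ref{L:random}(ii),(iii). With $\pi_\lambda=\langle A_\lambda^*A_\lambda\rangle$ we obtain
\begin{equation}\label{upper}
\begin{split}
I&:=\sum_{\lambda,j}p_j\big(\calH[A_\lambda\Psi_j]-E_j\|A_\lambda\Psi_j\|^2\big)\\
&\le-c_1\E_\kappa e_\Gamma+\big(CR^{23/20}+C_R\hbar^2(1+\kappa^2)\big)\E_\kappa|\Gamma|-\hbar^2\sum_\lambda\pi_\lambda\eps_\Xi .
\end{split}
\end{equation}

\emph{Step 2: energy--entropy balance.} For ground states $I\ge0$. For the Gibbs state, $E_l-E_j=T\log(p_j/p_l)$. The log-sum inequality and $\langle A_\lambda A_\lambda^*\rangle\le e^{\kappa|S|}$ then give
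$$
I=T\sum_{\lambda,j,l}p_j|\langle\Psi_l,A_\lambda\Psi_j\rangle|^2\log\frac{p_j}{p_l}\ \ge\ T\sum_\lambda\pi_\lambda\log\pi_\lambda-T\kappa|S| .
$$

We next count labels. There are at most $C^i$ connected sets $\Gamma\supset S$ with $i$ blocks. Given $\Gamma$, the revealed results are determined by the positive ones. These belong to tests covering only blocks of $\Gamma$, and there are at most $C|\Gamma|$ such tests. There are at most $e^{C_R|\Gamma|}$ choices of $(a,t,m)$. The fermionic partition function of the blocks gives $\sum_\Xi e^{-\eps_\Xi}\le e^{C_R|\Gamma|}$.

Thus $\sum_\lambda e^{-\eps_\Xi-C_R|\Gamma|}\le1$ after enlarging $C_R$. By Gibbs' inequality,
$$
-\sum_\lambda\pi_\lambda\log\pi_\lambda\le\sum_\lambda\pi_\lambda\eps_\Xi+C_R\E_\kappa|\Gamma| .
$$
Since $T\le\hbar^2$, the last term in \eqref{upper} absorbs the contribution of $\eps_\Xi$. Using $|S|\le|\Gamma|$, we arrive at
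$$
c_1\E_\kappa e_\Gamma\le\big(CR^{23/20}+C_R\hbar^2(1+\kappa^2)\big)\E_\kappa|\Gamma| .
$$

\emph{Step 3: integration in $\kappa$.} Fix $R$ so large that all previous requirements hold and $CR^{23/20}+1\le c_1R^{6/5}/(6C_3)$. Now $C_R$ is an absolute constant. For small $\hbar$ and $0\le\kappa\le\kappa_0:=2c/\hbar$, with $c$ small, we have $C_R\hbar^2(1+\kappa^2)\le1$. By Lemma \ref{L:random}(i),
$$
\E_\kappa Y\le\tfrac16\E_\kappa|\Gamma|\le\tfrac13\big(|S|+\E_\kappa Y\big).
$$
Therefore
$$
\frac d{d\kappa}\log\langle e^{\kappa b_S}\rangle=\E_\kappa b_S\le\E_\kappa Y\le\tfrac12|S| .
$$
Integration and Markov's inequality give ${\rm Prob}(b_S=|S|)\le e^{-\kappa_0|S|/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{T:quantum}(b)}

Averaging over $\Z^3$-translations does not change the quantity to be estimated. We may thus assume that the state is invariant, so that $\langle n_x\rangle=1/4$. Below, $o(1)$ refers to $\hbar\to0$ and is uniform in $L$, $z$, $T$ and the state.

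\emph{Defects are rare.} By \eqref{packet}, a crystal of orbitals $\phi_y$ has energy at most $\omega_0(\hbar)N$. The entropy of any state is at most
$$
\Big\langle-\sum_i\Delta_{x_i}\Big\rangle+\log{\rm Tr}\,e^{\sum_i\Delta_{x_i}}\le\Big\langle-\sum_i\Delta_{x_i}\Big\rangle+CN .
$$
The variational principle and $T\le\hbar^2$ give $\langle W\rangle\le(\omega_0(\hbar)+C\hbar^2)N$. By Proposition \ref{P:coerc}, $\langle d_x\rangle=o(1)$. With probability $1-o(1)$, the blocks $B_0\ni0$ and $B_z\ni z$ therefore contain no defect.

\emph{The phases agree.} Consider the connected components $S$ of the set of blocks which are not ordered. By Proposition \ref{P:peierls}, the probability that one of them lies within block distance $10|S|$ of $B_0$ or $B_z$ is at most $\sum_{j\ge1}Cj^3C^je^{-cj/\hbar}=o(1)$.

Outside this event, each $S$ lies in a cube of blocks of side at most $2|S|<M/10$ which contains neither $B_0$ nor $B_z$. Lemma \ref{L:phase} applies to $S$ and gives a function $a_S$, which we set to zero on $S$. It is constant outside the cube, so $a_S(B_0)=a_S(B_z)$. Extend the phase by zero to the blocks which are not ordered. It then has the same discrete gradient as $\sum_Sa_S$. Hence $B_0$ and $B_z$ have the same phase.

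We conclude that $n_0n_z=1_\Lambda(z)n_0$ with probability $1-o(1)$. Both sides are bounded by $C(1+d_0+d_z)$, so the exceptional event contributes $o(1)$ to their expectations. Thus
$$
\frac1N\sum_x\langle n_xn_{x+z}\rangle=4\langle n_0n_z\rangle=1_\Lambda(z)+o(1).\eqno\square
$$

\section{Discussion and conclusions}

The test family of \cite{FSV21} remains exactly solvable on the three-dimensional torus. Its optimal plan has four columns at every system size, and its optimality is certified by an inequality for a function of one variable. This provides arbitrarily large three-dimensional benchmarks for MMOT algorithms. The same four columns determine the long-range order of continuum electrons in a deep periodic potential.

Two restrictions matter. The three-dimensional certificate is specific to four gridpoints per electron, and we have no analogue for finer grids. The constant $V_0$ is not explicit and cannot be taken small in our argument, because the wells are used to control displacements from the grid. The translation symmetry broken in Theorem \ref{T:quantum} is accordingly a discrete one, and the case $V=0$ of Wigner's conjecture lies outside the scope of this proof.

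\end{document}
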